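# Sobolev gradients with an optimized weight: the sharp distance to Newton's step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novruzi and Protas proposed a gradient method in $H^1_0(\Omega)$ in which a scalar weight in the inner product is optimized at every iteration, so that the gradient step resembles Newton's step. We determine how close the two steps can be made. For Hessians $-\nabla\cdot(A\nabla)+c$ with $1\le c\le K$, the best constant weight captures, in the worst case, a fraction of order $1/K$ of the decrease produced by Newton's step. We prove that for variable weights this fraction is of order $K^{-1/3}$ in dimension one, is of order $(\log K)^{-2}$ in dimension two, and equals $1$ in dimensions three and higher. In the plane we also obtain the sharp dependence on the number $N$ of cells on which the weight is constant: the fraction is of order $(K/N+\log^2K)^{-1}$. In dimension at least three we identify the $H^1$ closure of the set of all weighted gradients. As a consequence, Newton's step can be approximated for every residual if and only if a shifted Hessian has the Markov property.

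## 1 Introduction

We consider the minimization of an energy $e$ over $H=H^1_0(\Omega)$ by steepest descent, with an inner product that is chosen anew at each iteration. Here $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain, and $\Omega=(0,1)$ if $d=1$. At the current iterate $u$ we write $f=e'(u)\in H'$ and $a=e''(u)$. The form $a$ is assumed bounded, symmetric and coercive, with norm $\|\cdot\|_a$. Newton's step $h\in H$ and the Sobolev gradient $g(\lambda)\in H$ with weight $\lambda=\lambda(x)>0$ are defined by

$$
a(h,v)=\langle f,v\rangle,\qquad 
\int_\Omega \lambda\nabla g(\lambda)\cdot\nabla v+g(\lambda)v\,dx=\langle f,v\rangle,\qquad\forall v\in H. \tag{1}
$$

The method of Novruzi and Protas [13], see also [14], fixes a step size $\kappa>0$ and replaces $u$ with $u-\kappa g(\lambda)$. The weight is constant on each of $N$ cells and is chosen to minimize $\|h-\kappa g(\lambda)\|_a$. They show that the two steps then have the same projection onto a subspace of dimension at most $N$. In their computations, which are one-dimensional, the convergence improves with $N$ and then saturates.

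That analysis leaves the full difference $h-\kappa g(\lambda)$ undetermined. We ask how small it can be made, and what limits it when $N$ is large.

For $\delta>0$, let $\Lambda^+_\delta$ be the set of positive weights that are constant on the cells of the cubic grid of side $\delta$, so that $N$ is of order $\delta^{-d}$. Let $\Lambda_0^+$ be the set of all measurable weights bounded away from $0$ and $\infty$. We define

$$
\gamma_\delta(a)=\inf_{f\ne0}\ \sup_{\lambda\in\Lambda^+_\delta}\left(1-\frac{\|h-\kappa g(\lambda)\|_a^2}{\|h\|_a^2}\right)\in[0,1]. \tag{2}
$$

For a quadratic energy, $\gamma_\delta(a)$ is the worst-case fraction of the excess energy removed by one optimal step. Fix $\beta\ge1$, and let $\mathcal Q_K$ consist of the forms

$$
a(v,w)=\int_\Omega A\nabla v\cdot\nabla w+c\,vw\,dx,\qquad A=A^T,\quad I\le A\le\beta I,\quad 1\le c\le K, \tag{3}
$$

with measurable $A$ and $c$. The number

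$$\Gamma_\delta(K)=\sup\{1/\gamma_\delta(a):\ a\in\mathcal Q_K\}$$

is the effective condition number of the method. With constant weights the corresponding number is of order $K$ (Remark 3.9).

Throughout, $C$ denotes positive constants depending only on $\Omega$ and $\beta$, and $X\asymp Y$ means $X/C\le Y\le CX$. We fix $\delta_0\le1$ such that $\Omega$ contains a closed grid cell whenever $0<\delta\le\delta_0$.

**Theorem 1.1.** *Let $\kappa\ge1$ and $K\ge8$.*

*(i) If $d=1$, then $\Gamma_0(K)\asymp K^{1/3}$.*

*(ii) If $d=2$, then $\Gamma_\delta(K)\asymp K\delta^2+\log^2K$ for all $0\le\delta\le\delta_0$.*

*(iii) If $d\ge3$, then $\Gamma_0(K)=1$.*

*The lower bounds in (i) and (ii) remain valid if $\kappa\in(0,\infty)$ is optimized together with $\lambda$.*

The dependence on the dimension has a geometric cause. To imitate a large potential $c$, the weight must connect the regions where $c$ is large to the boundary through highly conducting paths. In dimension three such paths have negligible capacity. In the plane they exist but have a cost, and on an interval they cannot avoid the rest of the domain.

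The choice of an inner product as a form of preconditioning is treated in [7, 10, 12], and its relation to Newton's method in [11]. In these works the inner product may be built from the Hessian, whereas in (1) only one scalar coefficient is free. Strong closures of sets of states have been studied in optimal design for coefficients of bounded contrast [16, 18]. The exact realization of a gradient field by a scalar conductivity is studied in [5].

The result closest to part (iii) is that of Camar-Eddine and Seppecher [6], who characterized the Mosco limits in $L^2$ of isotropic diffusion energies for $d\ge3$ in terms of Dirichlet forms. We take from this literature the use of thin conducting fibres [2, 6], whose nonlocal effect is absent in the plane [4]. Our Theorem 3.2 concerns a different object, the strong $H^1$ closure of the set of solutions for a fixed source. It is expressed through inequalities of the kind used for completely accretive operators [3].

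For part (ii) we use a critical radius in the manner of Fefferman–Phong and Shen [8, 15]. We combine it with the colouring argument for overlapping Schwarz methods [17], which were applied to Schrödinger operators in [1]. To our knowledge, the sharp orders in Theorem 1.1 and the characterization in Theorem 3.2 are new.

Section 2 gives two general properties of the set of weighted gradients. Theorem 1.1 is proved in Section 3, one dimension at a time. Section 4 returns to the model problem of [13], and Section 5 contains the conclusions.

## 2 The set of weighted gradients

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, equip $H$ with the norm $\|\nabla\cdot\|$, and extend its elements by zero. Set $\epsilon=1/\kappa$ and $\mu=\lambda/\kappa$. The step $s=s(\mu)=\kappa g(\lambda)$ is then the solution of

$$
b_\mu(s,v):=\int_\Omega\mu\nabla s\cdot\nabla v+\epsilon sv\,dx=\langle f,v\rangle,\qquad\forall v\in H. \tag{4}
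$$

Let $S(f)=\{s(\mu):\mu\in\Lambda_0^+\}$, and let $\overline S(f)$ be its closure in $H$. The quantity to be maximized in (2) is $G(s)/\|h\|_a^2$, where

$$
G(s):=\|h\|_a^2-\|h-s\|_a^2=2\langle f,s\rangle-\|s\|_a^2\le\frac{\langle f,s\rangle^2}{\|s\|_a^2}. \tag{5}
$$

If $\mu_\delta\in\Lambda_\delta^+$ is the cellwise average of $\mu\in\Lambda_0^+$, then

$$b_{\mu_\delta}(s(\mu_\delta)-s(\mu),v)=\int_\Omega(\mu-\mu_\delta)\nabla s(\mu)\cdot\nabla v\,dx .$$

Hence $s(\mu_\delta)\to s(\mu)$ in $H$ as $\delta\to0$. Every element of $\overline S(f)$ is therefore a limit of steps with piecewise constant weights.

As in [13], it is useful to let the weight become infinite on part of the domain. For a measurable set $Z\subset\Omega$ we put $H_Z=\{v\in H:\nabla v=0\text{ a.e. in }Z\}$.

**Proposition 2.1.** *Let $\mu\in\Lambda_0^+$, and let $s\in H_Z$ satisfy (4) for all $v\in H_Z$. Then $s(\mu+n\mathbf 1_Z)\to s$ in $H$ as $n\to\infty$. If moreover $a(v,v)\le b_\mu(v,v)$ on $H_Z$, then*

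$$
G(s)\ge \frac{\langle f,v\rangle^2}{b_\mu(v,v)},\qquad\forall v\in H_Z\setminus\{0\}. \tag{6}
$$

**Proof.** The functions $s_n=s(\mu+n\mathbf 1_Z)$ satisfy

$$b_\mu(s_n,s_n)+n\int_Z|\nabla s_n|^2dx=\langle f,s_n\rangle.$$

So they are bounded, and every weak limit point belongs to $H_Z$ and satisfies (4) on $H_Z$. Thus $s_n\rightharpoonup s$. Since $\limsup b_\mu(s_n,s_n)\le\langle f,s\rangle=b_\mu(s,s)$, the convergence is strong.

Under the additional assumption, $G(s)=2b_\mu(s,s)-a(s,s)\ge b_\mu(s,s)$. Then (6) follows from the Cauchy–Schwarz inequality for $b_\mu$. □

The next result allows us to prove that a function is close to $S(f)$ without constructing the weight. For $w\in H$ we set

$$
V(w)=\{v\in H:\ \nabla v\cdot\nabla w\ge0\text{ a.e.},\ \ \nabla v=0\text{ a.e. in }\{\nabla w=0\}\}.
$$

**Proposition 2.2.** *Let $w\in H$, $\theta>0$ and $F=f-\epsilon w+\theta\Delta w$. Then*

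$$
\theta\operatorname{dist}(w,S(f))\le\sup\{-\langle F,v\rangle:\ v\in V(w),\ \|\nabla v\|\le1\}. \tag{7}
$$

**Proof.** Let $Z=\{\nabla w=0\}$. The functionals $\ell_\nu(v)=\int_\Omega\nu\nabla w\cdot\nabla v\,dx$, with $0\le\nu\in L^\infty(\Omega)$, form a convex cone in $H_Z'$ whose polar cone is $-V(w)$. In a Hilbert space, the distance to a convex cone is the norm of the projection onto its polar. Hence the right-hand side of (7) equals $\inf_\nu\|F-\ell_\nu\|_{H_Z'}$.

Given $\nu$, let $s\in\overline S(f)$ be the function of Proposition 2.1 for $\mu=\theta+\nu$. Then $b_\mu(s-w,v)=\langle F,v\rangle-\ell_\nu(v)$ on $H_Z$. Taking $v=s-w$ gives $\theta\|\nabla(s-w)\|\le\|F-\ell_\nu\|_{H_Z'}$. □

## 3 Error analysis

### 3.1 Error analysis: case $d\ge3$

Let $\Phi$ be the set of Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and $0\le\phi'\le1$. We first show that an arbitrarily small perturbation of $s$ reduces the cone $V(s)$, in the limit, to monotone functions of $s$.

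**Proposition 3.1.** *Let $d\ge3$ and $s\in H$. There is a sequence $w_n\to s$ in $H$ with the following property. If $v_n\in V(w_n)$ and $v_n\rightharpoonup v$ in $H$ along a subsequence, then $v$ lies in the closure in $H$ of $\{k\phi(s):k>0,\ \phi\in\Phi\}$.*

**Proof.** 1) *Small balls.* Let $s_n$ be the truncation of $s$ at the levels $\pm n$, and put $\rho=1/(8n)$ and $\ell=\rho^d$. Let $Q_1,\dots,Q_m$ be the closed cubes of the grid of side $\ell$ that lie in $\Omega$. Let $P_i$ be the open ball of radius $\rho\ell$ concentric with $Q_i$, and let $t_i$ be the mean of $s_n$ over the doubled ball $2P_i$. We number the cubes so that $t_1\le\dots\le t_m$.

Choose cut-off functions $0\le\chi_i\le1$, equal to $1$ in $P_i$ and supported in $2P_i$, with $|\nabla\chi_i|\le C/(\rho\ell)$. Set

$$z_n=s_n+\sum_i\chi_i(t_i-s_n).$$

Then $z_n$ is bounded and $z_n=t_i$ in $P_i$. By Poincaré's inequality,

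$$\|\nabla(z_n-s_n)\|^2\le C\int_{\bigcup 2P_i}|\nabla s|^2dx.$$

Since $|\bigcup2P_i|\le C\rho^d$, we obtain $z_n\to s$ in $H$.

2) *Wires.* For $i<m$, choose a simple polygonal arc $T_i\subset\Omega$ that joins $\partial P_i$ to $\partial P_{i+1}$ and otherwise avoids all the closed balls. The arcs can be taken pairwise disjoint, because for $d\ge3$ finitely many segments and disjoint closed balls do not disconnect $\Omega$. Choose a closed segment $\Sigma_i$ in the interior of an edge of $T_i$.

There is a bounded Lipschitz function $p$ with the following form in a neighbourhood $U\subset\Omega$ of all the closed balls and arcs.

- It equals $t_i$ near $\overline P_i$ and near the pieces of $\bigcup_j(T_j\setminus\Sigma_j)$ attached to $\overline P_i$.
- Near $\Sigma_i$ it depends only on the coordinate along $\Sigma_i$, and it passes affinely from $t_i$ to $t_{i+1}$ across this segment.

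Segments have zero capacity when $d\ge3$. Thus there are Lipschitz functions $0\le\zeta\le1$, equal to $1$ near $\bigcup T_i$ and compactly supported in $U$, for which $\|\nabla\zeta\|$ and $|\operatorname{supp}\zeta|$ are arbitrarily small. Since $p-z_n$ is bounded, we can choose $\zeta$ so that $|\operatorname{supp}\zeta|\le1/n$ and

$$w_n=z_n+\zeta(p-z_n)\quad\text{satisfies}\quad\|\nabla(w_n-z_n)\|\le1/n.$$

Then $w_n\to s$ in $H$, and $w_n=s$ outside a set $E_n$ with $|E_n|\to0$. Moreover, $w_n=p$ in the balls and near the arcs.

3) *Ordering.* Let $v_n\in V(w_n)$. Then $v_n$ equals a constant $y_i$ on a connected open set containing $P_i$ and the attached pieces of the arcs. In a thin cylinder around $\Sigma_i$, prolonged slightly at both ends, the axial derivative of $v_n$ is nonnegative. Hence $y_i\le y_{i+1}$.

Put $\bar v_n=\sum y_i\mathbf 1_{Q_i}$ and $\bar w_n=\sum t_i\mathbf 1_{Q_i}$. Poincaré's inequality on the cubes gives

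$$\int_{\bigcup Q_i}|v_n-\bar v_n|^2dx\le C\rho^{-d}\ell^2\|\nabla v_n\|^2=C\ell\|\nabla v_n\|^2,$$

and the same holds for $w_n-\bar w_n$. If $v_n\rightharpoonup v$, it follows that $\bar v_n\to v$ and $\bar w_n\to s$ in $L^2_{\rm loc}(\Omega)$. As $(y_i-y_j)(t_i-t_j)\ge0$, we get

$$
(v(x)-v(y))(s(x)-s(y))\ge0\quad\text{for a.e. }(x,y)\in\Omega\times\Omega. \tag{8}
$$

Also, $\nabla v_n=0$ a.e. in $\{\nabla s=0\}\setminus E_n$. Therefore

$$
\nabla v=0\quad\text{a.e. in }\{\nabla s=0\}. \tag{9}
$$

4) *Identification of $v$.* By (8), the essential range of $(s,v)$ is a totally ordered subset of $\mathbb R^2$. On such a set each coordinate is a nondecreasing $1$-Lipschitz function of the sum of the coordinates. With $z=s+v$ we thus have $v=\alpha(z)$ and $s=z-\alpha(z)$, where $0\le\alpha'\le1$. Taking traces shows that $\alpha(0)=0$. Define

$$\alpha_k(t)=\int_0^t\min\{\alpha',k(1-\alpha')\}\,dt'.$$

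The increments of $\alpha_k$ lie between $0$ and $k$ times those of $\mathrm{id}-\alpha$. Hence $\alpha_k(z)=k\phi_k(s)$ for some $\phi_k\in\Phi$.

By the chain rule and dominated convergence, $\nabla\alpha_k(z)\to\mathbf 1_{\{\alpha'(z)<1\}}\nabla v$ in $L^2$. On $\{\alpha'(z)=1\}$ we have $\nabla s=0$, so $\nabla v=0$ there by (9). Thus $k\phi_k(s)\to v$ in $H$. □

**Theorem 3.2.** *Let $d\ge3$, $\epsilon>0$ and $f\in H'$. Then*

$$
\overline S(f)=\{s\in H:\ \langle f-\epsilon s,\phi(s)\rangle\ge0\ \text{ for all }\phi\in\Phi\}. \tag{10}
$$

*This set is sequentially weakly closed.*

**Proof.** For $s=s(\mu)$, equation (4) gives $\langle f-\epsilon s,\phi(s)\rangle=\int\mu\phi'(s)|\nabla s|^2dx\ge0$. If $s_n\rightharpoonup s$ in $H$, then $\phi(s_n)\to\phi(s)$ weakly in $H$ and strongly in $L^2$. So the right-hand side of (10) is sequentially weakly closed and contains $\overline S(f)$.

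Conversely, let $s$ belong to the right-hand side. We first perturb $s$ so that the inequalities hold with a margin. The set $X=\{\phi(s):\phi\in\Phi\}$ is convex, and it is weakly compact in $H$ by the Arzelà–Ascoli theorem. Let $J(v)=\frac\epsilon2\|v\|^2-\langle f,v\rangle$. If $v\in X$, then $s-v\in X$, and so

$$J(v)-J(s)=\langle f-\epsilon s,s-v\rangle+\tfrac\epsilon2\|v-s\|^2\ge\tfrac\epsilon2\|v-s\|^2.$$

For $\theta>0$, let $s_\theta$ minimize $J(v)+\frac\theta2\|\nabla v\|^2$ over $X$. Then $\epsilon\|s_\theta-s\|^2\le\theta\|\nabla s\|^2$ and $\|\nabla s_\theta\|\le\|\nabla s\|$. Hence $s_\theta\to s$ in $H$ as $\theta\to0$, and it suffices to show that $s_\theta\in\overline S(f)$.

For $\phi\in\Phi$ and $0\le t\le1$ we have $s_\theta-t\phi(s_\theta)\in X$. Differentiation at $t=0$ yields

$$
\langle F,\phi(s_\theta)\rangle\ge0,\qquad\text{where } F=f-\epsilon s_\theta+\theta\Delta s_\theta. \tag{11}
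$$

Let $w_n\to s_\theta$ be given by Proposition 3.1. Then $F_n=f-\epsilon w_n+\theta\Delta w_n$ converges to $F$ in $H'$. By Proposition 2.2 there are $v_n\in V(w_n)$ with $\|\nabla v_n\|\le1$ and

$$\theta\operatorname{dist}(w_n,S(f))\le-\langle F_n,v_n\rangle+1/n.$$

Along a subsequence $v_n\rightharpoonup v$, and the right-hand side tends to $-\langle F,v\rangle$. This number is nonpositive by (11) and Proposition 3.1. Thus $s_\theta\in\overline S(f)$. □

**Corollary 3.3.** *Let $d\ge3$, let $a$ be any bounded symmetric coercive form on $H$, and put $\mathcal E(v,w)=a(v,w)-\epsilon\int_\Omega vw\,dx$. The following are equivalent.*

*(a) $\gamma_0(a)=1$.*

*(b) $\mathcal E(h,\phi(h))\ge0$ for all $h\in H$ and $\phi\in\Phi$.*

*(c) $\mathcal E$ is Markovian: $\mathcal E(\psi(h),\psi(h))\le\mathcal E(h,h)$ for all $h\in H$ and all $1$-Lipschitz $\psi$ with $\psi(0)=0$.*

*For $a\in\mathcal Q_K$ these conditions hold if and only if $\kappa c\ge1$ a.e. In particular, Theorem 1.1(iii) holds.*

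**Proof.** Condition (a) says that $h\in\overline S(a(h,\cdot))$ for all $h$. By (10), this is (b).

Taking $\psi=\mathrm{id}-t\phi$ and letting $t\to0$ shows that (c) implies (b). Conversely, suppose first that $\psi$ has Lipschitz constant less than $1$. Then $h-\psi(h)=k\phi(h+\psi(h))$ for some $k>0$ and $\phi\in\Phi$. So (b) gives $\mathcal E(h+\psi(h),h-\psi(h))\ge0$, which is the inequality in (c). For general $\psi$, apply this to $t\psi$ and let $t\uparrow1$.

For the form (3) we have

$$\mathcal E(h,\phi(h))=\int_\Omega\phi'(h)A\nabla h\cdot\nabla h+(c-\epsilon)h\phi(h)\,dx,$$

which is nonnegative if $c\ge\epsilon$. For the converse, let $0\le\eta\in C_c^\infty(\Omega)$, and let $\chi\in C_c^\infty(\Omega)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}\eta$. Take $h=\chi+t\eta$ and $\phi(y)=(y-1)_+$, so that $\phi(h)=t\eta$. Dividing (b) by $t$ and letting $t\to0$ gives $\int(c-\epsilon)\eta\,dx\ge0$. □

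**Corollary 3.4.** *Let $d\ge3$. Assume that, near a minimizer $\widehat u$, the Hessian $e''(u)$ is Lipschitz in $u$, uniformly coercive, and satisfies (b). Then for every $u\ne\widehat u$ near $\widehat u$ there is a piecewise constant weight with $\|h-\kappa g(\lambda)\|_a\le\|h\|_a^2$. Every such weight gives*

$$\|u-\kappa g(\lambda)-\widehat u\|_H\le C_e\|u-\widehat u\|_H^2,$$

*where $C_e$ depends only on $e$ and $\Omega$.*

**Proof.** The weight exists by Corollary 3.3 and the approximation property of Section 2. The estimate follows from the triangle inequality and the classical bounds $\|u-h-\widehat u\|_H=O(\|u-\widehat u\|_H^2)$ and $\|h\|_H=O(\|u-\widehat u\|_H)$. □

For example, the corollary applies with $d=3$ and $\kappa\ge1$ to $e(u)=\int_\Omega\frac12A\nabla u\cdot\nabla u+\frac12u^2+\frac14u^4-qu\,dx$, where $q\in L^2(\Omega)$. A scalar weight thus gives quadratic convergence in the full norm even though $A$ is anisotropic.

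### 3.2 Error analysis: case $d=2$

In this subsection $c$ is extended by zero outside $\Omega$, and $v_B$ denotes the mean of $v$ over a disc $B$. We use the planar Sobolev–Poincaré inequality

$$\|v-v_B\|_{L^q(B)}\le C\sqrt q\,|B|^{1/q}\|\nabla v\|_{L^2(B)},\qquad 2\le q<\infty,$$

which follows from [9, Lemmas 7.12 and 7.16].

**Proposition 3.5.** *Let $B$ be a disc with $m=\int_Bc\,dx>0$, and put $p=2+\log(K|B|/m)\ge2$. For $v\in H^1(B)$,*

$$
\frac1{|B|}\int_Bv^2dx\le C\Big(\frac1m+p\Big)\int_B|\nabla v|^2+cv^2\,dx. \tag{12}
$$

*If $v$ vanishes on at least half of $B$, then*

$$
\int_Bcv^2dx\le Cmp\int_B|\nabla v|^2dx. \tag{13}
$$

**Proof.** We have $\|c\|_{L^{p'}(B)}\le K^{1/p}m^{1-1/p}$. Hölder's inequality and the inequality above with $q=2p$ give

$$\int_Bc|v-v_B|^2dx\le Cmp\Big(\frac{K|B|}m\Big)^{1/p}\int_B|\nabla v|^2dx\le Cmp\int_B|\nabla v|^2dx.$$

Since $mv_B^2\le2\int_Bcv^2+2\int_Bc|v-v_B|^2$, estimate (12) follows from Poincaré's inequality. If $v$ vanishes on half of $B$, Poincaré's inequality also gives $v_B^2\le C\int_B|\nabla v|^2$, and (13) follows. □

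**Theorem 3.6.** *Let $d=2$, $\kappa\ge1$, $K\ge8$ and $0\le\delta\le\delta_0$. Then $\Gamma_\delta(K)\le C(K\delta^2+\log^2K)$.*

**Proof.** Since $\Gamma_0\le\Gamma_\delta$, we may assume $\delta>0$. Let $a\in\mathcal Q_K$ and $L=\log K>2$.

1) *A covering adapted to $c$.* For $x\in\overline\Omega$, let $\varrho(x)$ be the largest radius for which $\int_{B(x,\varrho)}c\,dy=|\Omega|/L$. Put $r(x)=\max\{\varrho(x),50\delta\}$. Inclusion of discs shows that $\varrho$, and hence $r$, is $1$-Lipschitz. Moreover $(CKL)^{-1/2}\le r\le C$, so the values of $r$ fall into at most $CL$ dyadic ranges.

Choose a maximal family of points $x_i\in\overline\Omega$ such that the discs $B(x_i,r_i/100)$, with $r_i=r(x_i)$, are disjoint. By maximality and the Lipschitz bound, the discs $B(x_i,r_i/40)$ cover $\overline\Omega$.

Put $B_i=B(x_i,r_i)$ and $B_i'=B(x_i,r_i/10)$. If $\overline{B_i'}$ meets $\overline{B_j'}$, then $9/11\le r_i/r_j\le11/9$. Counting areas, each $\overline{B_i'}$ meets a bounded number of the others. This has two consequences.

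- The indices can be divided into $n_0$ colours, with $n_0$ an absolute constant, so that the discs $\overline{B_i'}$ of one colour are disjoint.
- There is a partition of unity $\{\chi_i\}$ on $\overline\Omega$ with $\chi_i$ supported in $B(x_i,r_i/20)$ and $|\nabla\chi_i|\le C/r_i$.

The same count shows that the discs $B_i$ with radii in one dyadic range have bounded overlap. Thus

$$
\sum_i\mathbf 1_{B_i}\le CL,\qquad\sum_{r_i=50\delta}\mathbf 1_{B_i}\le C. \tag{14}
$$

2) *Decomposition of Newton's step.* Let $m_i$ and $p_i$ be the numbers of Proposition 3.5 for $B_i$, and put $M_i=1+m_ip_i$. We have $m_i\ge|\Omega|/L$ and $p_i\le CL$.

If $r_i>50\delta$, then $m_i=|\Omega|/L$, so $m_ip_i^2\le CL$. If $r_i=50\delta$, then $m_ip_i^2\le CK|B_i|\le CK\delta^2$, because $y(2-\log y)^2$ is bounded on $(0,1]$. Hence

$$M_i\Big(\frac1{m_i}+p_i\Big)=\frac1{m_i}+2p_i+m_ip_i^2\le CL+CK\delta^2\,\mathbf 1_{\{r_i=50\delta\}}.$$

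Put $h_i=\chi_ih$. From (12) and (14) we obtain

$$
\sum_iM_i\|\nabla h_i\|^2\le C\sum_iM_i\Big(\frac1{m_i}+p_i\Big)\int_{B_i}|\nabla h|^2+ch^2\,dx\le C(L^2+K\delta^2)\|h\|_a^2. \tag{15}
$$

Since $\sum_i\langle f,h_i\rangle=\|h\|_a^2$, there is a colour $\mathcal I$ such that $w=\sum_{i\in\mathcal I}h_i$ satisfies $\langle f,w\rangle\ge\|h\|_a^2/n_0$.

3) *The weight.* Let $R_i$ be the union of the closed grid squares that meet the closed square with centre $x_i$ and half-side $r_i/20$. It is a rectangle containing $\operatorname{supp}\chi_i$. It lies in $B_i'$, because $\sqrt2\,(r_i/20+\delta)<r_i/10$. Set $Z=\Omega\setminus\bigcup_{i\in\mathcal I}R_i$.

The complement in $\mathbb R^2$ of finitely many disjoint closed rectangles is connected. Therefore every $v\in H_Z$ vanishes outside these rectangles, and $v$ is the sum of the $H^1$ functions $v\mathbf 1_{R_i}$. Apply (13) to each of them on $B_i$. This gives a constant $C_1$ such that the weight $\mu$, equal to $C_1M_i$ in $R_i$ for $i\in\mathcal I$ and to $1$ in $Z$, satisfies $a(v,v)\le\int\mu|\nabla v|^2$ on $H_Z$. As $\epsilon\le1\le c$, it follows that

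$$a(v,v)\le b_\mu(v,v)\le2\int_\Omega\mu|\nabla v|^2dx,\qquad\forall v\in H_Z.$$

We now use (6) with $v=w\in H_Z$, together with (15). The function $s$ of Proposition 2.1 satisfies

$$G(s)\ge\frac{\|h\|_a^2}{C(L^2+K\delta^2)}.$$

The weights $\mu+n\mathbf 1_Z$ belong to $\Lambda_\delta^+$, so the proof is complete. □

The next two propositions show that both terms in this bound are necessary. Their constants do not depend on $\epsilon>0$.

**Proposition 3.7.** *Let $d=2$ and $K\ge8$. There are $a\in\mathcal Q_K$ and $f\ne0$ such that $G(s(\mu))\le C(\log K)^{-2}\|h\|_a^2$ for all $\mu\in\Lambda_0^+$ and all $\epsilon>0$.*

**Proof.** Since $G\le\|h\|_a^2$, we may take $K$ large. After a translation, $\overline{B(0,R)}\subset\Omega$ for some fixed $R$. Put $r_0=K^{-1/4}$ and $L=\log(R/r_0)\asymp\log K$. Let $A=I$, and let $c=K$ in $B(0,r_0)$ and $c=1$ elsewhere. Take

$$f=\max\{|x|,r_0\}^{-2}\,\mathbf 1_{B(0,R)},\qquad\text{so that}\qquad\int_\Omega f\,dx\le CL.$$

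Let $w=\min\{\log(|x|/r_0),\log(R/|x|)\}$ for $r_0<|x|<R$, and $w=0$ elsewhere. Then $\langle f,w\rangle=\pi L^2/2$ and $\|w\|_a^2\le CL$. Hence $\|h\|_a^2\ge L^3/C$.

Let $s=s(\mu)$. Testing (4) with the negative part of $s$ gives $s\ge0$. Testing with $\min\{s/\eta,1\}$ and letting $\eta\to0$ gives $\epsilon\int s\le\int f$. The mean $t$ of $s$ over $B(0,r_0)$ satisfies

$$t\le(\pi Kr_0^2)^{-1/2}\|s\|_a\le K^{-1/4}\|s\|_a.$$

For almost every $r\in(r_0,R)$, the trace of $s$ on the circle $|x|=r$ is absolutely continuous. For such $r$ we claim that

$$
r^{-2}>\epsilon t\quad\Longrightarrow\quad\min_{|x|=r}s\le t. \tag{16}
$$

Otherwise choose $t'>t$ with $t'\le\min_{|x|=r}s$ and $\epsilon t'\le r^{-2}$. The function $v=(t'-s)_+\mathbf 1_{B(0,r)}$ belongs to $H$, and (4) gives

$$-\int_\Omega\mu|\nabla v|^2dx=\int_\Omega(f-\epsilon s)v\,dx\ge0.$$

So $v=0$ and $s\ge t'$ in $B(0,r)$. This contradicts the definition of $t$ and proves (16).

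On the circles with $r^{-2}>\epsilon t$, we therefore have $s\le t+(2\pi r\int_{|x|=r}|\nabla s|^2)^{1/2}$. By the Cauchy–Schwarz inequality in $r$, these circles contribute at most $CLt+CL^{1/2}\|\nabla s\|$ to $\int fs\,dx$. On the remaining circles $f\le\epsilon t$, so they contribute at most $\epsilon t\int s\le CLt$. The disc $B(0,r_0)$ contributes $\pi t$.

Altogether $\langle f,s\rangle\le CL^{1/2}\|s\|_a$. Now (5) gives $G(s)\le CL\le CL^{-2}\|h\|_a^2$. □

**Proposition 3.8.** *Let $d\ge1$ and $0<\delta\le\delta_0$. There are $a\in\mathcal Q_K$ and $f\neq0$ such that $G(s(\mu))\le C(K\delta^2)^{-1}\|h\|_a^2$ for all $\mu\in\Lambda_\delta^+$ and all $\epsilon>0$.*

**Proof.** Divide a grid cell $Q\subset\Omega$ into two halves $Q_1,Q_2$. Let $\psi_i\in C_c^\infty(Q_i)$ be rescaled copies of a fixed bump, normalized by $\|\nabla\psi_i\|=1$. Then $\|\psi_i\|\le C\delta$ and $\|\Delta\psi_i\|\le C/\delta$.

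Take $A=I$, $c=K$ in $Q_1$, $c=1$ elsewhere, and $f=-\Delta(\psi_1+\psi_2)$. Since $\langle f,\psi_2\rangle=1$ and $\|\psi_2\|_a\le C$, we have $\|h\|_a\ge1/C$.

Let $s=s(\mu)$, and let $\mu_Q$ be the value of $\mu$ in $Q$. The number $b_\mu(s,s)=\langle f,s\rangle$ is at most $\sqrt2\|\nabla s\|_{L^2(Q)}$, and also at most $C\delta^{-1}\|s\|$. It is therefore bounded by $2/\mu_Q$ and by $C/(\epsilon\delta^2)$, so

$$\langle f,s\rangle\le\frac C{\mu_Q+\epsilon\delta^2}.$$

On the other hand, testing (4) with $\psi_1$ gives

$$1=\int_{Q_1}s\,(-\mu_Q\Delta\psi_1+\epsilon\psi_1)\,dx\le C\,\frac{\mu_Q+\epsilon\delta^2}{\delta\sqrt K}\,\|s\|_a.$$

Multiplying the two estimates gives $\langle f,s\rangle\le C(\delta\sqrt K)^{-1}\|s\|_a$, and we conclude by (5). □

Theorem 3.6 and Propositions 3.7 and 3.8 prove Theorem 1.1(ii).

**Remark 3.9.** For $\kappa\ge1$, a constant weight $\mu=CK$ gives $a\le b_\mu\le CKa$ as quadratic forms. So (6), with $Z=\emptyset$ and $v=h$, yields $G\ge\|h\|_a^2/(CK)$. Proposition 3.8 with $\delta=\delta_0$ shows that constant weights cannot do better, in any dimension.

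In the plane, Theorem 1.1(ii) says that refining the grid reduces the effective condition number like $K/N$ until $N\asymp K/\log^2K$. Beyond that point only the constant can improve. The proof of Theorem 3.6 reaches this order by choosing among $n_0$ limiting weights that do not depend on $f$.

### 3.3 Error analysis: case $d=1$

On an interval, every $f\in H'$ can be written as $\langle f,v\rangle=\int_0^1\sigma v'\,dx$ with $\sigma\in L^2(0,1)$. Adding a constant to $\sigma$ does not change $f$.

**Proposition 3.10.** *Let $w\in H$, $t\in\mathbb R$ and $\tau>0$ satisfy*

$$(\sigma-t)w'\ge\tau|w'|\quad\text{a.e.},\qquad\epsilon\|w\|_{L^1}<\tau.$$

*Then $w\in\overline S(f)$.*

**Proof.** We may assume that $w'$ is bounded. Indeed, we can truncate $w'$ and rescale its positive part to restore zero mean. This preserves the sign of $w'$ and approximates $w$ in $H$.

Choose $\theta>0$ with $\epsilon\|w\|_{L^1}+\theta\|w'\|_{L^\infty}\le\tau$, and put $W(x)=\int_0^xw$. The functional $F$ of Proposition 2.2 is

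$$\langle F,v\rangle=\int_0^1(\sigma-t+\epsilon W-\theta w')\,v'\,dx.$$

Where $w'\ne0$, the factor in parentheses is zero or has the sign of $w'$. Hence $\langle F,v\rangle\ge0$ on $V(w)$, and (7) gives the result. □

**Theorem 3.11.** *Let $d=1$, $\kappa\ge1$ and $K\ge8$. Then $\Gamma_0(K)\le CK^{1/3}$.*

**Proof.** Let $a\in\mathcal Q_K$. By homogeneity we may assume $\|h\|_a=1$. We must find $w\in\overline S(f)$ with $G(w)\ge K^{-1/3}/C$.

1) *Localization.* Put $M=\lceil\sqrt K\rceil$ and $x_0=0$. Let $x_k$ be the largest multiple of $1/M$ in $(x_{k-1},1]$ such that $I_k=(x_{k-1},x_k)$ satisfies $|I_k|\int_{I_k}c\le1$. Such a point exists because $K\le M^2$. The construction stops at $x_n=1$.

For $k<n$, let $\widetilde I_k=(x_{k-1},x_k+1/M)$. Then $|\widetilde I_k|\le2|I_k|$ and $|\widetilde I_k|\int_{\widetilde I_k}c>1$. Let $\widetilde I_n=I_n$, and put $E_k=\int_{\widetilde I_k}h'^2+ch^2\,dx$, so that $\sum E_k\le2$.

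There is a point of the closure of $\widetilde I_k$ where $h^2\le|\widetilde I_k|\int_{\widetilde I_k}ch^2$; for $k=n$ take the point $1$. Integrating $h'$ from that point gives

$$
h^2\le4|I_k|E_k\quad\text{on }\overline I_k. \tag{17}
$$

For $1\le k<n$, let $I_k'$ be the interval with centre $x_k$ and length $\min\{|I_k|,|I_{k+1}|\}$. These intervals are disjoint. Let $h_1$ be the sum of the hat functions on the $I_k'$ with heights $h(x_k)$, and let $h_2=h-h_1$. By (17), $\|h_1'\|+\|h_2'\|$ is bounded by an absolute constant. The function $h_1$ is a sum of elements of the spaces $H_0^1(I_k')$, and $h_2$ is a sum of elements of the spaces $H^1_0(I_k)$.

For an interval $J$, let $m_J$ be a median of $\sigma$ on $J$. Since $\langle f,h_1\rangle+\langle f,h_2\rangle=1$, the Cauchy–Schwarz inequality shows that one of the families $\{I_k\}$, $\{I_k'\}$, which we call $\mathcal J$, satisfies

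$$
\sum_{J\in\mathcal J}\int_J(\sigma-m_J)^2dx\ge c_0 \tag{18}
$$

with an absolute constant $c_0\in(0,1]$. Every $J\in\mathcal J$ has $|J|\ge1/M$ and $|J|\int_Jc\le2$. In particular,

$$
\|v\|_a^2\le(\beta+2)\|v'\|^2,\qquad\forall v\in H^1_0(J). \tag{19}
$$

Let $R=\max_{\mathcal J}m_J-\min_{\mathcal J}m_J$. We distinguish two cases.

2) *Case $R\ge K^{1/3}$.* Let the maximum and minimum be attained at $J_+$ and $J_-$. The sets

$$E_+=\{x\in J_+:\sigma\ge m_{J_+}\},\qquad E_-=\{x\in J_-:\sigma\le m_{J_-}\}$$

have measure at least $1/(2M)$. Define $w_0\in H$ by $w_0'=\mathbf 1_{E_+}/|E_+|-\mathbf 1_{E_-}/|E_-|$. Then $|w_0|\le1$ and $\langle f,w_0\rangle\ge R$. Also $\|w_0\|_a^2\le4\beta M+K\le C_2K$, where $C_2=4\beta+1$.

The function $w=K^{-2/3}w_0/C_2$ therefore has $G(w)\ge K^{-1/3}/C_2$. It belongs to $\overline S(f)$ by Proposition 3.10, with $t=(m_{J_+}+m_{J_-})/2$ and $\tau=R/2\ge1$.

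3) *Case $R<K^{1/3}$.* Put $\tau=\sqrt{c_0}/6$. Since $y^2\le2(|y|-3\tau)_+^2+18\tau^2$, estimate (18) gives

$$\sum_{J\in\mathcal J}\int_J(|\sigma-m_J|-3\tau)_+^2dx\ge c_0/4.$$

Replacing $f$ with $-f$ if necessary, we may assume that $\sum_J\int_J(\sigma-m_J-3\tau)_+^2dx\ge c_0/8$.

The medians lie in at most $CK^{1/3}$ intervals of length $\tau$. Hence there is $t$ such that the subfamily $\mathcal J_t=\{J\in\mathcal J:t-2\tau\le m_J\le t-\tau\}$ satisfies

$$X:=\sum_{J\in\mathcal J_t}\int_J(\sigma-t-\tau)_+^2dx\ge K^{-1/3}/C.$$

Define $w_0\in H$ to be zero outside these intervals. On each $J\in\mathcal J_t$, set

$$w_0'=(\sigma-t-\tau)_+-y_J\mathbf 1_{\{\sigma\le m_J\}},$$

where $y_J\ge0$ is chosen so that $\int_Jw_0'=0$. The two terms have disjoint supports, and $\{\sigma\le m_J\}$ occupies at least half of $J$. The Cauchy–Schwarz inequality thus gives $\|w_0'\|^2\le2X$. By construction and (19),

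$$(\sigma-t)w_0'\ge\tau|w_0'|,\qquad\langle f,w_0\rangle\ge X,\qquad\|w_0\|_a^2\le2(\beta+2)X.$$

As $\langle f,w_0\rangle\le\|w_0\|_a$, we also have $X\le2(\beta+2)$.

Let $w=\xi w_0$ with $\xi=\tau/(2(\beta+2))$. Then $\epsilon\|w\|_{L^1}\le\xi\sqrt{2X}<\tau$, so $w\in\overline S(f)$ by Proposition 3.10. Finally,

$$G(w)\ge(2-\tau)\xi X\ge K^{-1/3}/C.\qquad\square$$

**Proposition 3.12.** *Let $d=1$, $K\ge8$ and $f\equiv1$. There is $a\in\mathcal Q_K$ such that $G(s(\mu))\le CK^{-1/3}\|h\|_a^2$ for all $\mu\in\Lambda_0^+$ and all $\epsilon>0$.*

**Proof.** Put $n=\lfloor K^{1/3}\rfloor$, and divide $(0,1)$ into equal consecutive intervals $J_1,\dots,J_{2n}$. Take $A=1$. Let $c=K$ on the union $E$ of the even intervals, and $c=1$ on the odd ones. The sum $w$ of the hat functions of height $1$ on the odd intervals has $\langle f,w\rangle=1/4$ and $\|w\|_a^2\le9n^2$. Hence $\|h\|_a^2\ge1/(144n^2)$.

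Let $s=s(\mu)$. The maximum principle gives $0\le s\le1/\epsilon$, so $(\mu s')'=\epsilon s-1\le0$. Thus $s$ is first nondecreasing and then nonincreasing, and its total variation is $2\max s$. Comparing the integrals of $s$ over $J_{2k-1}$ and $J_{2k}$ and summing over $k$, we get

$$\langle f,s\rangle\le2\int_Es\,dx+\frac1n\max s.$$

We have $\int_Es\le K^{-1/2}\|s\|_a$. The maximum of $s$ is attained in the closure of some pair $J_{2k-1}\cup J_{2k}$. Comparing it with the mean of $s$ over $J_{2k}$ gives

$$\max s\le\big((2n/K)^{1/2}+n^{-1/2}\big)\|s\|_a.$$

Since $K\ge n^3$, it follows that $\langle f,s\rangle\le Cn^{-3/2}\|s\|_a$. By (5), $G(s)\le Cn^{-3}\le Cn^{-1}\|h\|_a^2$. □

Theorem 3.11 and Proposition 3.12 prove Theorem 1.1(i). The last assertion of Theorem 1.1 holds because Propositions 3.7, 3.8 and 3.12 are uniform in $\epsilon$.

## 4 A model problem

The computations in [13] are performed on $(-1,1)$, mostly with $\kappa=50$. The second variation of their energy at its minimizer is

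$$a(v,w)=\int_{-1}^1\omega\,(v'w'+vw)\,dx,\qquad\omega(x)=1-x^2/2.$$

Here $\kappa\omega\ge1$, so the shifted form is Markovian. In dimension three this would suffice to approximate every Newton step. On an interval there is an explicit obstruction.

**Proposition 4.1.** *Let $h\in H\cap C^1([-1,1])$ and $f=a(h,\cdot)$, and assume that $h'$ changes sign at two points $x_1<x_2$. If $h\in\overline S(f)$, then*

$$\int_{x_1}^{x_2}(\omega-\epsilon)h\,dx=0.$$

**Proof.** Let $s_n=s(\mu_n)\to h$ in $H$. We may assume that $s_n'\to h'$ a.e. Integrating (4) gives constants $t_n$ such that

$$\mu_ns_n'=\omega h'-\int_{-1}^x(\omega h-\epsilon s_n)\,dy-t_n.$$

The right-hand side has the sign of $s_n'$. Since $h'$ takes both signs, the sequence $(t_n)$ is bounded, and we may assume $t_n\to t$. The continuous function

$$q=\omega h'-\int_{-1}^x(\omega-\epsilon)h\,dy-t$$

then satisfies $qh'\ge0$. So both $q$ and $h'$ vanish at $x_1$ and at $x_2$. Subtracting the two values of $q$ gives the claim. □

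In particular, a Newton step that is positive between two of its turning points stays at a positive distance from all weighted gradient steps, however large $N$ is. For the quadratic model, the inner optimization therefore has an error floor. This is consistent with the saturation reported in [13], although it does not predict the value of $N$ at which saturation occurs.

## 5 Conclusions

Optimizing a scalar weight reduces the effective condition number of the Sobolev gradient method from $K$ to $K^{1/3}$ on an interval, to $\log^2K$ in the plane, and to $1$ in higher dimensions. For $d\ge3$ the attainable steps are described exactly by (10). For the Hessians (3) they include Newton's step for every residual precisely when $\kappa c\ge1$, so the step size must be large enough.

The upper bounds hold at every iteration. For a quadratic energy with Hessian in $\mathcal Q_K$, suppose that each weight achieves at least half of the optimal decrease. Then the excess energy is reduced by a factor $\eta$ in $O(\Gamma_\delta(K)\log(1/\eta))$ iterations. The lower bounds concern one step from the worst residual, and they do not exclude faster decay over several steps.

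We have not estimated the cost of finding the optimal weight. For $d\neq2$ our upper bounds use partitions that depend on the residual, and the sharp dependence on $N$ in those dimensions remains open.
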